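\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\AC}{{\rm(AC)}}
\newcommand{\Dp}{({\rm D}_p)}
\newcommand{\Dmu}{({\rm D}_p^{\mu})}
\newcommand{\DT}{({\rm D}^{T})}

\begin{document}

\begin{center}
{\bf\Large Dominated polynomials and limit theorems for canonical $U$- and $V$-statistics of weakly dependent observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Limit theorems for canonical $U$-statistics of dependent observations are often proved under absolute summability of the coefficients of the kernel in an orthogonal series. For every order $m$, we find the conditions on the coefficients that are necessary and sufficient for the limit theorem to hold for all orthonormal systems bounded in $L_p$, $p<\infty$, and all stationary sequences of a given class. The classes are $\alpha$-mixing with $\sum k^{2/(p-2)}\alpha(k)<\infty$ ($p>2$) and $\varphi$-mixing with $\sum\varphi^{1/2}(2^k)<\infty$ ($p\ge2$). Joint distributions are always assumed absolutely continuous with respect to the product of the marginals. The conditions are domination inequalities for the polynomial defined by the coefficients. A third inequality of this kind describes the individual kernels for which the limit theorem holds for every ergodic sequence whose square integrable linear statistics are all asymptotically normal with bounded variances. For $m=2$ these are exactly the trace class kernels. The $\alpha$-mixing case rests on a central limit theorem in $\ell_p$, $2<p<\infty$, which we prove under the Doukhan--Massart--Rio condition.

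\medskip\noindent{\bf Keywords}: canonical $U$- and $V$-statistics, mixing, multiple orthogonal series, dominated polynomial, central limit theorem in $\ell_p$.
\end{abstract}

\section{Introduction. Preliminary results}

This paper asks what must be assumed about the kernel for a canonical $U$-statistic of weakly dependent observations to have a limit law. Borisov and Volodko \cite{BV} carried the theorem of Rubin and Vitale \cite{RV} over to mixing sequences, assuming that the coefficients of the kernel in an orthogonal series are absolutely summable. They left open how far this assumption matters away from the diagonals. We replace it by conditions that are necessary and sufficient, in a sense made precise in Section~2. We start with the definitions.

Let $\{X_j;\,j\in\mathbb Z\}$ be a strictly stationary sequence in a measurable space $\mathfrak X$, with marginal distribution $F$. We assume that $L_2(F)$ is separable and write $L_2^0$ for its subspace of centered functions. The order $m\ge2$ is fixed.

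\begin{definition}
A kernel $f\in L_2(F^m)$ is {\it canonical} if its $F$-integral in any one argument vanishes almost everywhere.
\end{definition}

We study the statistics
\begin{equation}\label{UV}
U_n(f)=n^{-m/2}\!\!\sum_{\substack{1\le j_1,\dots,j_m\le n\\ \text{distinct}}}\!\!f(X_{j_1},\dots,X_{j_m})
\end{equation}
and $V_n(f)$, in which equal subscripts are allowed. Symmetrization of $f$ changes neither of them, so all kernels are taken symmetric. The {\it linear statistics} are $S_n(g)=n^{-1/2}\sum_{j=1}^ng(X_j)$, $g\in L_2^0$. The words ``asymptotically normal'' mean convergence in distribution to a centered normal law, possibly of zero variance.

By a {\it system} we mean an orthonormal sequence $\{e_i\}$ in $L_2^0$, complete or not. By an {\it array} we mean a symmetric square summable family $\{f_{i_1,\dots,i_m}\}$ of real numbers. Together they define a canonical kernel
\begin{equation}\label{series}
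f(t_1,\dots,t_m)=\sum_{i_1,\dots,i_m\ge1}f_{i_1,\dots,i_m}e_{i_1}(t_1)\cdots e_{i_m}(t_m),
\end{equation}
where the series converges in $L_2(F^m)$. Every canonical kernel has such an expansion in any basis of $L_2^0$. The limit relation of interest is
\begin{equation}\label{limit}
U_n(f)\stackrel d\to\sum_{i_1,\dots,i_m\ge1}f_{i_1,\dots,i_m}\prod_{j\ge1}H_{\nu_j(i_1,\dots,i_m)}(\tau_j).
\end{equation}
Here $H_k$ are the monic Hermite polynomials, and $\nu_j$ counts the subscripts equal to $j$. The centered Gaussian sequence $\{\tau_i\}$ is the finite-dimensional weak limit of $\{S_n(e_i)\}$. The series is the limit in probability of its sums over $\{1,\dots,N\}^m$. The existence of both limits is part of assertion \eqref{limit}.

For independent observations, \eqref{limit} always holds \cite{RV}. For mixing sequences it was proved in \cite{BV} under the conditions
\begin{gather}
\sum_{i_1,\dots,i_m}|f_{i_1,\dots,i_m}|<\infty,\label{abs}\\
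\sup_i\E|e_i(X_1)|^p<\infty,\label{mom}
\end{gather}
with a suitable $p\ge m$. For $m=2$ and the basis of eigenfunctions, \eqref{abs} is the trace class condition, which goes back to Eagleson \cite{Ea}. Denker and Gordin \cite{DG} use a basis-free version of \eqref{abs}, namely membership in a projective tensor product, and obtain the limit law of canonical $V$-statistics for $m=2$. Other results avoid summability by assuming $\psi$-mixing \cite{BB} or, for $m=2$, Lipschitz-type regularity of the kernel \cite{Le}.

Our conditions concern the homogeneous polynomial
\[
P_f(x)=\sum_{i_1,\dots,i_m}f_{i_1,\dots,i_m}x_{i_1}\cdots x_{i_m},\qquad x\in\ell_2 .
\]

\begin{definition}
Let $2\le p<\infty$. An array satisfies condition $\Dp$ if there are a nonnegative trace class operator $T$ on $\ell_2$ and summable numbers $\mu_i\ge0$ such that
\begin{equation}\label{dom}
|P_f(x)|^{1/m}\le\|x\|_*:=\langle Tx,x\rangle^{1/2}+\Big(\sum_i\mu_i|x_i|^p\Big)^{1/p}
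\end{equation}
for all finitely supported $x$. It satisfies $\Dmu$ if one can take $T=0$, and $\DT$ if one can take $\mu=0$.
\end{definition}

This is a variant of Pietsch's notion of a dominated multilinear form \cite{Pi}. A basis identifies $L_2^0$ with $\ell_2$, and then $P_f(h)=\int f\,h^{\otimes m}\,dF^m$. So $\DT$ is a property of the kernel and does not depend on the basis.

Domination turns the kernel into a bounded multilinear form of vector-valued functions.

\begin{proposition}
Suppose that \eqref{dom} holds and, unless $\mu=0$, that \eqref{mom} holds. Let $E$ be the Banach space obtained by completing the finitely supported sequences in the seminorm $\|\cdot\|_*$. Then the array defines a bounded symmetric $m$-linear form $B$ on $E$, the functions $\Phi_N=(e_1,\dots,e_N,0,\dots)$ converge in $L_2(F;E)$ to a function $\Phi$, and
\begin{equation}\label{rep}
f(t_1,\dots,t_m)=B\big(\Phi(t_1),\dots,\Phi(t_m)\big)\qquad F^m\text{-a.e.}
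\end{equation}
\end{proposition}

\begin{proof}
The polarization formula and \eqref{dom} give $\|B\|\le m^m/m!$. For $N'>N$, orthonormality and \eqref{mom} give
\[
\int\|\Phi_{N'}-\Phi_N\|_*^2\,dF\le2\sum_{i>N}T_{ii}+C\Big(\sum_{i>N}\mu_i\Big)^{2/p}.
\]
Hence $\Phi$ exists, and $B(\Phi_N,\dots,\Phi_N)\to B(\Phi,\dots,\Phi)$ in $L_2(F^m)$. The functions $B(\Phi_N,\dots,\Phi_N)$ are partial sums of \eqref{series}, which proves \eqref{rep}.
\end{proof}

\section{The main results for mixing observations}

Let $\mathfrak M_a^b$ be the $\sigma$-field generated by $X_j$, $a\le j\le b$.

\begin{definition}
For $k\ge1$, with suprema over $A\in\mathfrak M_{-\infty}^0$ of positive probability and $A'\in\mathfrak M_k^\infty$, put
\[
\alpha(k)=\sup|\Pb(AA')-\Pb(A)\Pb(A')|,\qquad
\varphi(k)=\sup|\Pb(A'\mid A)-\Pb(A')|.
\]
We set $\alpha(0)=1$. The coefficient $\beta(k)\ge\alpha(k)$ is the total variation distance between the joint law of $\{X_j\}_{j\le0}$ and $\{X_j\}_{j\ge k}$ and the product of their laws. The coefficient $\rho^*(k)$ is the supremum of the correlations between square integrable functions of $\{X_j\}_{j\in I}$ and of $\{X_j\}_{j\in J}$, over all sets $I,J$ at distance at least $k$. Each type of {\it mixing} means that the corresponding coefficient tends to zero.
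\end{definition}

A kernel is defined only almost everywhere. It was shown in \cite{BV} that, under dependence, its values on a null set can change the limit law. We therefore keep the following condition from that paper.

\medskip
{\bf(AC)} {\sl The joint law of any $m$ observations with distinct subscripts has a density with respect to $F^m$.}
\medskip

Under \eqref{abs} and \AC, Theorem~1 of \cite{BV} gives \eqref{limit} in two cases. In the first, $\sum\varphi^{1/2}(k)<\infty$ and \eqref{mom} holds with $p=m$. In the second, \eqref{mom} holds with $p=m+\eps$, and
\begin{equation}\label{old}
\sum_kk^{c-2}\alpha^{\eps/(c+\eps)}(k)<\infty\quad\text{for an even }c\ge m.
\end{equation}
Thus \eqref{abs} is a condition on the array that works for all systems and sequences of a given class. Our first two theorems identify the weakest conditions of this kind. We say that $U_n(f)$ is {\it tight up to centering} if $U_n(f)-c_n$ is bounded in probability for some constants $c_n$.

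\begin{theorem}
Let $2<p<\infty$. The following properties of an array are equivalent.
\begin{itemize}
\item[\rm(a)] Condition $\Dmu$ holds.
\item[\rm(b)] Relation \eqref{limit} holds for every $F$, every system satisfying \eqref{mom}, and every stationary sequence with marginal $F$ that satisfies \AC\ and
\begin{equation}\label{rate}
\sum_{k\ge1}k^{2/(p-2)}\alpha(k)<\infty.
\end{equation}
\item[\rm(c)] $U_n(f)$ is tight up to centering in all those cases of {\rm(b)} in which \eqref{rate} holds with $\beta$ in place of $\alpha$.
\end{itemize}
If {\rm(a)} holds and the system is uniformly bounded, then \eqref{rate} can be weakened in {\rm(b)} to $\sum\alpha(k)<\infty$.
\end{theorem}

\begin{theorem}
Let $2\le p<\infty$. The following properties of an array are equivalent.
\begin{itemize}
\item[\rm(a)] Condition $\Dp$ holds.
\item[\rm(b)] Relation \eqref{limit} holds for every $F$, every system satisfying \eqref{mom}, and every stationary sequence with marginal $F$ that satisfies \AC\ and $\sum_k\varphi^{1/2}(2^k)<\infty$.
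\item[\rm(c)] $U_n(f)$ is tight up to centering in all those cases of {\rm(b)} in which the sequence is $(m-1)$-dependent.
\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{rate} does not involve $m$. It is the condition of Doukhan, Massart and Rio \cite{DMR} for asymptotic normality of a single statistic $S_n(g)$ with $g\in L_p$. By Proposition~2 below, \eqref{abs} implies $\Dmu$ for $p\ge m$, so Theorems~1 and~2 contain both cases of \cite[Theorem~1]{BV}. They improve the rates even when \eqref{abs} holds. For instance, if $m=4$, $p=5$ and $\alpha(k)\asymp k^{-\theta}$, then \eqref{old} requires $\theta>15$, while \eqref{rate} requires $\theta>5/3$. For $p=2$, Theorem~2 puts no restriction on the system.

The two criteria are different. If $c\in\ell_2\setminus\ell_1$, the polynomial $(\sum c_ix_i)^m$ satisfies $\Dp$. It does not satisfy $\Dmu$, since it is unbounded on the set $\{\sup|x_i|\le1\}$.
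\end{remark}

Next we fix the distribution and the kernel, and ask when the central limit theorem for linear statistics implies \eqref{limit}. The statement uses the Maxwell--Woodroofe condition
\begin{equation}\label{MW}
\sum_{n\ge1}n^{-3/2}\Big\|\E\Big(\sum_{j=1}^ng(X_j)\Bigm|\mathfrak M_{-\infty}^0\Big)\Big\|_2<\infty .
\end{equation}

\begin{theorem}
Fix $F$, a canonical kernel $f$ and an orthonormal basis of $L_2^0$. Consider stationary sequences with marginal $F$ that satisfy \AC. The following are equivalent.
\begin{itemize}
\item[\rm(a)] Condition $\DT$ holds.
\item[\rm(b)] Relation \eqref{limit} holds for every ergodic sequence such that, for each $g\in L_2^0$, $S_n(g)$ is asymptotically normal and $\sup_n\E S_n^2(g)<\infty$.
\item[\rm(c)] $U_n(f)$ is tight up to centering for every $\beta$-mixing sequence that satisfies \eqref{MW} for each $g\in L_2^0$.
\end{itemize}
For $m=2$ they are also equivalent to each of the following.
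\begin{itemize}
\item[\rm(d)] $U_n(f)$ is bounded in probability for every $\rho^*$-mixing sequence.
\item[\rm(e)] The eigenvalues of the integral operator with kernel $f$ are absolutely summable.
\end{itemize}
\end{theorem}

\begin{remark}
In \cite[Proposition~4]{BV}, summability of the eigenvalues is shown to be necessary for one family of kernels on a countable space. There the failure comes from non-integrability on the diagonal. Theorem~3 applies to every kernel, including bounded and continuous ones. For example, on the circle of length one with the uniform distribution, the kernel ${\bf1}\{{\rm dist}(s,t)\le r\}-2r$, $0<r<1/2$, has eigenvalues $\sin(2\pi kr)/(\pi k)$. So its $U$-statistics are not tight for some $\rho^*$-mixing sequence.
\end{remark}

\begin{remark}
Suppose that (a) holds in any of the three theorems, and choose the version of the kernel for which \eqref{rep} holds everywhere. The proof shows that \AC\ is then unnecessary in (b), and that also
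\begin{equation}\label{Vlim}
V_n(f)\stackrel d\to\sum_{i_1,\dots,i_m}f_{i_1,\dots,i_m}\tau_{i_1}\cdots\tau_{i_m}.
\end{equation}
For a uniformly bounded system and under \eqref{abs}, the pointwise sum of \eqref{series} is such a version. So the $\alpha$-mixing case of \cite[Theorem~2]{BV} holds for every $m$ as soon as $\sum\alpha(k)<\infty$.
\end{remark}

Under \eqref{rate}, only the variances of the $S_n(e_i)$ are under control. So Theorem~1 cannot be obtained from bounds on their $m$th moments, as in \cite{BV}. We use the following result instead. For $\eta\ge0$, let $Q_\eta(u)=\inf\{t\ge0:\Pb(\eta>t)\le u\}$.

\begin{theorem}
Let $2<p<\infty$, and let $\{Y_j\}$ be a stationary sequence of centered random elements of $\ell_p$ with mixing coefficients $\alpha(k)$. Suppose that
\[
D:=\sum_{k\ge0}\int_0^{\alpha(k)}Q_{\|Y_1\|}^2(u)\,du<\infty .
\]
Then, with a constant depending only on $p$,
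\begin{equation}\label{cheb}
\Pb\big(\|Y_1+\dots+Y_n\|\ge x\big)\le C_p\,nD/x^2\qquad(n\ge1,\ x>0).
\end{equation}
Moreover, $n^{-1/2}(Y_1+\dots+Y_n)$ converges in distribution in $\ell_p$ to a centered Gaussian element.
\end{theorem}

The central limit theorem under this condition is due to \cite{DMR} on the line and to Merlev\`ede, Peligrad and Utev \cite{MPU} in Hilbert space. The covariance inequalities for $\alpha$-mixing do not extend to general Banach spaces \cite{De}. The results for $L_p$ known to us use stronger coefficients or projective conditions; see, for example, \cite{Bi}.

Finally, we return to the question of \cite{BV} about the coefficients with distinct subscripts. They cannot be left unrestricted, but they need not be absolutely summable.

\begin{proposition}
{\rm(i)} Condition \eqref{abs} implies $\Dmu$ for all $p\ge m$. For $2\le p\le m$, the polynomial $\sum\lambda_ix_i^m$ satisfies $\Dp$ if and only if $\sum|\lambda_i|^{p/m}<\infty$.

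{\rm(ii)} If the polynomial $\sum_{k\ge0}\lambda_kx_{km+1}\cdots x_{km+m}$ satisfies $\Dp$ for some $p$, then $\sum|\lambda_k|<\infty$.

{\rm(iii)} For $m\ge3$ there is an array, supported on distinct subscripts, that satisfies $\DT$ and every $\Dmu$, although
\[
\sum|f_{i_1,\dots,i_m}|^r=\infty\quad\text{for all }0<r<2m/(m+1).
\]
For every system, its kernel lies outside the projective tensor power of $L_2(F)$. In particular, this kernel violates \eqref{abs} in every basis.
\end{proposition}

The exponent in (iii) is the best possible. Indeed, $\Dmu$ makes $P_f$ bounded on $\{\sup|x_i|\le1\}$, and then the Bohnenblust--Hille inequality \cite{BH} gives summability with $r=2m/(m+1)$. Part (i) and Theorem~2 show that, for $m\ge3$, the order $m$ of the moment condition accompanying \eqref{abs} in \cite{BV} cannot be lowered.

\begin{remark}
The quantifiers in the theorems matter. For one particular sequence, such as an independent one, domination is not necessary. Necessity in Theorems~1 and~2 uses the freedom to choose the system. In Theorem~3 the kernel is fixed, but no rate of mixing is prescribed. For uniformly bounded systems we prove only sufficiency, and the individual kernels that suit all $\rho^*$-mixing sequences are described only for $m=2$.
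\end{remark}

\section{Proof of Theorems 1--4 and Proposition 2}

We rely on the following known results.

\begin{thmA}[\cite{MPU}]
Let $\eta,\eta'$ be square integrable random elements of a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient between them. Then, with an absolute constant $C$,
\[
|\E\langle\eta,\eta'\rangle-\langle\E\eta,\E\eta'\rangle|\le C\int_0^\alpha Q_{\|\eta\|}(u)Q_{\|\eta'\|}(u)\,du .
\]
\end{thmA}

\begin{thmB}
Let $\{X_j\}$ be stationary and ergodic, and let $g\in L_2^0$. In each of the following cases, $S_n(g)$ is asymptotically normal and $\sup_n\E S_n^2(g)<\infty$:
\begin{itemize}
\item[\rm(i)] $\sum_k\int_0^{\alpha(k)}Q^2_{|g(X_1)|}(u)\,du<\infty$ {\rm\cite{DMR}};
\item[\rm(ii)] $\sum_k\varphi^{1/2}(2^k)<\infty$ {\rm\cite{Ib}};
\item[\rm(iii)] \eqref{MW} holds {\rm\cite{MW}}, or $\rho^*(k)\to0$ {\rm\cite{Br}}.
\end{itemize}
In case {\rm(ii)}, moreover, $\|S_n(g)\|_r\le C\|g\|_r$ for $2\le r<\infty$, where $C$ depends only on $r$ and $\{\varphi(k)\}$ {\rm\cite{Ut}}.
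\end{thmB}

\begin{proof}[Proof of Theorem 4]
We use a doubling recursion, as is customary in moment estimates under $\rho$-mixing. Its cross term is an inner product of the vectors $(|y_i|^{p/2})_i\in\ell_2$ (the Mazur map), so Theorem~A applies to it. The losses at the individual doublings will be made summable. All constants depend only on $p$.

{\it Step 1: truncation.} By scaling, take $x=2$. We may assume $0<nD\le1$. Write $Q=Q_{\|Y_1\|}$ and $G(t)=\Pb(\|Y_1\|>t)$. Since $\alpha$ is nonincreasing, $\int_0^{\alpha(k)}Q^2\le D/(k+1)$.

Let $q$ be the least positive integer with $\alpha(q)\le G(1/q)$. Then $Q\ge1/q$ on $(0,\alpha(q))$, whence $\alpha(q)\le qD$. By minimality, $G(2/q)\le\alpha(q-1)$, and this is also true if $q=1$. Therefore
\[
\E\|Y_1\|{\bf1}\{\|Y_1\|>2/q\}\le\frac q2\int_0^{\alpha(q-1)}Q^2\le\frac D2 .
\]
Let $Y_j'$ be the variable $Y_j{\bf1}\{\|Y_j\|\le2/q\}$ minus its mean, and put $\Sigma_l=Y_1'+\dots+Y_l'$. By Markov's inequality, $\Pb(\|\sum_{j\le n}Y_j-\Sigma_n\|\ge1)\le nD$. So it suffices to prove that
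\begin{equation}\label{goal}
v_n\le CnD,\qquad\text{where }v_l=\E\psi(\Sigma_l),\quad\psi(y)=\min\{\|y\|,1\}^p .
\end{equation}

We have $\|Y_j'\|\le4/q$ and $\|Y_j'\|\le\|Y_j\|+\E\|Y_1\|$. The second bound gives $\int_0^aQ^2_{\|Y_1'\|}\le4\int_0^aQ^2$. The functional $\eta\mapsto\int_0^aQ_\eta$ is monotone and sublinear, and $\|\Sigma_l\|^2\le l\sum_{j\le l}\|Y_j'\|^2$. Hence
\begin{equation}\label{top}
\int_0^{\alpha(k)}Q^2_{\|\Sigma_l\|}\le4l^2D/k\qquad(k\ge1).
\end{equation}

Let $c_i\ge0$ and $\sum c_i^{p/(p-2)}\le1$. By H\"older's inequality, the Hilbert seminorm $(\sum c_iy_i^2)^{1/2}$ is at most $\|y\|$. So Theorem~A gives $\sum_ic_i\E\Sigma_{l,i}^2\le ClD$, where $\Sigma_{l,i}$ are the coordinates of $\Sigma_l$. By duality,
\begin{equation}\label{var}
\sum_i(\E\Sigma_{l,i}^2)^{p/2}\le C(lD)^{p/2}.
\end{equation}

{\it Step 2: one doubling.} Let $0<\eps\le1$. Convexity gives $(a+b)^p\le(1+\eps)a^p+C\eps^{1-p}b^p$ for $a,b\ge0$. Taking $b$ to be the smaller number, we also get
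\[
(a+b)^p\le(1+\eps)(a^p+b^p)+C\eps^{1-p}(ab)^{p/2}.
\]
For $y\in\ell_p$ put $\hat y=(|y_i|^{p/2})_i\,{\bf1}\{\|y\|\le1\}\in\ell_2$, so that $\|\hat y\|_2^2\le\psi(y)$. Then
\begin{align}
\psi(y+z)&\le(1+\eps)\psi(y)+C\eps^{1-p}\psi(z),\label{e1}\\
\psi(y+z)&\le(1+\eps)\big(\psi(y)+\psi(z)\big)+C\eps^{1-p}\langle\hat y,\hat z\rangle.\label{e2}
\end{align}
Inequality \eqref{e2} is trivial if $\|y\|>1$ or $\|z\|>1$, and otherwise follows by summing over the coordinates.

Let $l=2^s\le n$ and $w_s=\max_{0\le r\le s}2^{-r}v_{2^r}$. Let $g$ be the largest element of $\{0,1,2,4,8,\dots\}$ not exceeding $\eps^pl$. Then $g+1\ge\eps^pl/2$. Put $y=\Sigma_l$ and $z=\Sigma_{2l+g}-\Sigma_{l+g}$. The vector $\Sigma_{2l}-y-z$ is a difference of two sums of length $g$, so
\[
\E\psi(\Sigma_{2l}-y-z)\le2^pv_g\le2^p\eps^plw_s .
\]
By \eqref{e1} and \eqref{e2},
\begin{equation}\label{double}
v_{2l}\le2l(1+C\eps)w_s+C\eps^{1-p}\E\langle\hat y,\hat z\rangle .
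\end{equation}
Theorem~A gives
\[
\E\langle\hat y,\hat z\rangle\le\|\E\hat y\|_2^2+CJ,\qquad J:=\int_0^{\alpha(g+1)}Q_{\psi(y)} .
\]

For $\eta\ge0$, split $\E\eta^{p/2}$ at the level $\eps^{-p/2}(\E\eta^2)^{1/2}$ of $\eta$. The Chebyshev and Cauchy--Schwarz inequalities give
\[
(\E\eta^{p/2})^2\le2\eps^p\E\eta^p+2\eps^{-p^2/2}(\E\eta^2)^{p/2}.
\]
Apply this to $\eta=|y_i|{\bf1}\{\|y\|\le1\}$, sum over $i$ and use \eqref{var}:
\begin{equation}\label{mean}
\|\E\hat y\|_2^2\le2\eps^pv_l+C\eps^{-p^2/2}(lD)^{p/2}.
\end{equation}

We have two bounds for $J$. First, $\psi(y)\le(4l/q)^{p-2}\|\Sigma_l\|^2$, so \eqref{top} gives
\begin{equation}\label{J1}
J\le C\eps^{-p}\,lD\,(l/q)^{p-2}.
\end{equation}
Second, since $\psi\le1$,
\begin{equation}\label{J2}
J\le\alpha(q)\le lD\,(q/l)\qquad\text{if }\eps^pl\ge2q .
\end{equation}

{\it Step 3: the choice of $\eps$.} Put $K=p+p^2/2$ and
\[
b_s=(lD)^{p/2-1}+\min\{(l/q)^{p-2},\,q/l\},\qquad\eps=\eps_s=\min\{1,b_s\}^{1/(2K)} .
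\]
If $l\le4q$, use \eqref{J1}. If $l>4q$, then $\eps^p\ge(q/l)^{1/2}$, so $\eps^pl\ge2q$ and \eqref{J2} applies. In both cases $J\le C\eps^{-p}lDb_s$. Now \eqref{double} and \eqref{mean} give
\[
w_{s+1}\le(1+C\eps_s)w_s+C\eps_s^{-K}b_sD\le(1+C\eps_s)w_s+Cb_s^{1/2}D .
\]
Since $nD\le1$, for every $c>0$ the sum $\sum_{2^s\le n}b_s^c$ is bounded by geometric series, uniformly in $n$, $q$ and $D$. Also $w_0\le\E\|Y_1'\|^2\le4D$. Hence $w_s\le CD$ whenever $2^s\le n$.

The function $\psi^{1/p}$ is subadditive. The binary expansion of $n$ and Minkowski's inequality therefore give
\[
v_n^{1/p}\le\sum_{2^s\le n}(C2^sD)^{1/p}\le C(nD)^{1/p}.
\]
This proves \eqref{goal} and \eqref{cheb}.

Finally, apply \eqref{cheb} to $Y_j$ with the first $N$ coordinates removed. The corresponding $D$ tends to zero as $N\to\infty$, by dominated convergence. Together with Theorem~B(i) for finitely many coordinates, this gives tightness and the Gaussian limit.
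\end{proof}

The next lemma is the combinatorial argument of \cite{RV,BV}, carried out in a Banach space. It reduces the problem to the continuous mapping theorem; a different reduction of this kind is given in \cite{BZ}. A bounded multilinear form on $E$ is regarded as a functional on the projective tensor power of $E$.

\begin{lemma}
Let $B$ be a bounded symmetric $m$-linear form on a separable Banach space $E$. Let $\Phi\in L_2(F;E)$ and $f=B(\Phi,\dots,\Phi)$. Suppose that $\{X_j\}$ is ergodic and that $Z_n=n^{-1/2}\sum_{j\le n}\Phi(X_j)$ is bounded in probability. Then $U_n(f)-W(Z_n)\to0$ in probability, where
\[
W(z)=\sum_{0\le r\le m/2}\frac{(-1)^rm!}{2^rr!(m-2r)!}\,B\big(z^{\otimes(m-2r)}\otimes\Gamma^{\otimes r}\big),\qquad\Gamma=\int\Phi\otimes\Phi\,dF .
\]
\end{lemma}

\begin{proof}
Put $R_{n,k}=n^{-k/2}\sum_{j\le n}\Phi(X_j)^{\otimes k}$. By M\"obius inversion over the partitions $\pi$ of $\{1,\dots,m\}$,
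\[
U_n(f)=\sum_\pi\Big(\prod_{b\in\pi}(-1)^{|b|-1}(|b|-1)!\Big)B\Big(\bigotimes_{b\in\pi}R_{n,|b|}\Big).
\]
Here $R_{n,1}=Z_n$. By the ergodic theorem for Bochner integrable functions, $R_{n,2}\to\Gamma$ in the projective norm. For $k\ge3$,
\[
\|R_{n,k}\|\le\Big(n^{-1/2}\max_{j\le n}\|\Phi(X_j)\|\Big)^{k-2}\frac1n\sum_{j\le n}\|\Phi(X_j)\|^2\to0
\]
in probability. It remains to count the partitions into singletons and $r$ pairs.
\end{proof}

If $\Phi=(e_1,\dots,e_N)$ has orthonormal components, then Wick's formula gives
\begin{equation}\label{wick}
W(z)=\E B\big((z+{\rm i}\gamma)^{\otimes m}\big),
\end{equation}
where $\gamma$ is a standard Gaussian vector in $\mathbb R^N$. Since $H_k(x)=\E(x+{\rm i}\gamma_1)^k$, the value $W(\tau_1,\dots,\tau_N)$ is the partial sum of the series in \eqref{limit}.

\begin{proof}[Proof of {\rm(a)}$\Rightarrow${\rm(b)} in Theorems 1--3]
In all three cases the sequence is ergodic. The finite-dimensional distributions of $\{S_n(e_i)\}$ converge to those of a centered Gaussian sequence $\{\tau_i\}$. This follows by the Cram\'er--Wold device from Theorem~B or from the hypothesis.

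Take $E$, $B$ and $\Phi$ from Proposition~1, and put $Z_n^N=(S_n(e_1),\dots,S_n(e_N),0,\dots)$. We claim that, for each $\delta>0$,
\begin{equation}\label{tail}
\lim_{N\to\infty}\ \sup_{N'>N}\ \sup_n\ \Pb\big(\|Z_n^{N'}-Z_n^N\|_*>\delta\big)=0 .
\end{equation}

In Theorem~1, apply \eqref{cheb} to $Y_j=(\mu_i^{1/p}e_i(X_j))_{N<i\le N'}$. Condition \eqref{rate} says that $\sum_k{\bf1}\{u<\alpha(k)\}$ belongs to $L_{p/(p-2)}(0,1)$. By H\"older's inequality,
\[
D\le C(\E\|Y_1\|^p)^{2/p}\le C\Big(\sum_{i>N}\mu_i\Big)^{2/p}.
\]
For a uniformly bounded system, the final bound on $D$ needs only $\sum\alpha(k)<\infty$.

In Theorems~2 and~3 we have $\E S_n^2(g)\le C\|g\|_2^2$, by Theorem~B or by the Banach--Steinhaus theorem respectively. So $\Delta=Z_n^{N'}-Z_n^N$ satisfies $\E\langle T\Delta,\Delta\rangle\le C\sum_{i>N}T_{ii}$. In Theorem~2 we also have $\E\sum\mu_i|\Delta_i|^p\le C\sum_{i>N}\mu_i$, again by Theorem~B. This proves \eqref{tail}.

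By \eqref{tail} and the portmanteau theorem, the vectors $\tau^N=(\tau_1,\dots,\tau_N,0,\dots)$ are Cauchy in probability in $E$. Let $Z$ be their limit. Using \eqref{tail} again, we get $Z_n\stackrel d\to Z$ in $E$. By \AC, we may compute $U_n(f)$ from the right side of \eqref{rep}. Lemma~1 then gives $U_n(f)\stackrel d\to W(Z)$.

The expression $W$ is jointly continuous in $z$ and $\Gamma$, and $\int\Phi_N\otimes\Phi_N\,dF\to\Gamma$. So $W(Z)$ is the limit in probability of the partial sums in \eqref{limit}. For the version \eqref{rep} we also have $V_n(f)=B(Z_n,\dots,Z_n)$, which gives \eqref{Vlim}.
\end{proof}

The implications (b)$\Rightarrow$(c), and (b)$\Rightarrow$(d) in Theorem~3, are immediate or follow from Theorem~B(iii). The converse implications start from the separation argument that underlies Pietsch's domination theorem.

\begin{lemma}
Let $M,\delta>0$. If $\Dp$ fails, there is a random vector $\xi$, taking finitely many finitely supported values, such that $|P_f(\xi)|\equiv M$ and
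\begin{gather}
\E\langle\xi,x\rangle^2\le\delta\|x\|_2^2\quad\text{for all }x\in\ell_2,\label{c1}\\
\E|\xi_i|^p\le\delta\quad\text{for all }i.\label{c2}
\end{gather}
If $\Dmu$ fails, the same holds without \eqref{c1}. If $\DT$ fails in the setting of Theorem~3, the same holds without \eqref{c2}, with $\xi$ taking finitely many values among the bounded functions in $L_2^0$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of pairs $\kappa=(T,\mu)$ with $T\ge0$, $\mu\ge0$ and ${\rm tr}\,T+\sum\mu_i\le1$. It is convex and weak$^*$ compact. For finitely supported $x$, the function
\[
\chi_\kappa(x)=\langle Tx,x\rangle+\sum\mu_i|x_i|^p
\]
is affine and continuous in $\kappa$. Let $\mathcal S$ be the set of such $x$ with $|P_f(x)|=M$.

Suppose that $\max_\kappa\E\chi_\kappa(\xi)\ge\delta$ for every $\xi$ with finitely many values in $\mathcal S$. By the minimax theorem, for each finite $\mathcal S_0\subset\mathcal S$ there is $\kappa$ with $\chi_\kappa\ge\delta$ on $\mathcal S_0$. By compactness, one $\kappa$ serves for all of $\mathcal S$. At each point of $\mathcal S$, one of the two terms of $\chi_\kappa$ is then at least $\delta/2$. So $\|x\|_*$ is bounded below on $\mathcal S$. By homogeneity, \eqref{dom} holds for multiples of $T$ and $\mu$, a contradiction.

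Hence some $\xi$ has $\max_\kappa\E\chi_\kappa(\xi)<\delta$, which gives \eqref{c1} and \eqref{c2}. For the other two statements, restrict $\mathcal K$ to $T=0$ or to $\mu=0$. In the last case let $x$ range over the bounded functions, which are dense in $L_2^0$.
\end{proof}

The counterexamples are driven by the following {\it scheme of marks}. Let $\xi^{(j)}$, $j\ge1$, be random vectors with finitely many values, and let $L_j,n_j$ be integers with
\begin{equation}\label{sizes}
n_j\ge2^{j+2}\max\{L_j,n_{j-1}\},\qquad n_0=m .
\end{equation}
Independently for all $j\ge1$ and $t\in\mathbb Z$, put a mark of level $j$ at time $t$ with probability $1/n_j$. Each mark carries its own value $\vartheta\xi$. Here $\xi$ is a copy of $\xi^{(j)}$, and $\vartheta$ is independent of $\xi$ and uniform on $\{k/m:|k|\le m\}$.

Level $j$ is {\it active} at time $t$ if it has a mark in $(t-L_j,t]$. In that case let $y_t^j$ be the value of the latest such mark. Otherwise let $y_t^j=0$. We use three properties of this scheme.

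First, suppose that the $X_t$ are conditionally independent given the marks, and that the conditional law of $X_t$ is determined by the active levels and their values at time $t$. Then
\begin{equation}\label{beta}
\beta(k)\le2\sum_{j:\,L_j>k}L_j/n_j .
\end{equation}
To see this, resample all marks at times $t\le0$. This yields a copy of $\{X_t\}_{t\ge k}$ independent of the past. The copy can be taken equal to the original unless, for some $j$, an old or a new mark of level $j$ lies in $(k-L_j,0]$.

Second, let $\Omega_j$ be the event that level $j$ has exactly one mark in $(-L_j,n_j]$ and that this mark lies in $[1,n_j-L_j]$. Then
\[
\Pb(\Omega_j)\ge e^{-1}(1-L_j/n_j)^2>1/4 .
\]
On $\Omega_j$, level $j$ is active at exactly $L_j$ times in $[1,n_j]$, always with the same value.

Third, let $\Pi$ be a polynomial of degree $m$ with leading coefficient $a$. Its $m$th difference with step $1/m$ equals $m!\,m^{-m}a$. So, with $c_m=m!(2m)^{-m}$,
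\begin{equation}\label{anti}
\Pb\big(|\Pi(\vartheta)-c|\ge c_m|a|\big)\ge\frac1{2m+1}\qquad\text{for every }c .
\end{equation}

\begin{proof}[Proof of {\rm(c)}$\Rightarrow${\rm(a)} in Theorems 1 and 2]
Suppose that (a) fails. As in \cite[Propositions 2 and 4]{BV}, we let observations repeat. We first choose the parameters, including amplitudes $a_j$.

For Theorem~2, take $L_j=m$, $a_j=1$ and $n_j=2^{j+2}n_{j-1}$. Then take $\xi^{(j)}$ from Lemma~2 with $\delta=1$ and $M=M_j=jn_j^{m/2}$.

For Theorem~1, first take $\xi^{(j)}$ from Lemma~2 with $\delta=1$ and $M=M_j=j2^{jm/2}$. Then choose
\[
L_j\ge\max\{2m,\ n_{j-1},\ \E\|\xi^{(j)}\|_2^2\},\quad a_j=L_j^{1/(p-2)},\quad n_j=\lceil2^{j+2}L_j^2a_j^2\rceil .
\]
Note that $a_j^p=L_ja_j^2$ here.

In both cases \eqref{sizes} holds, and
\begin{gather}
\frac{L_j}{n_j}a_j^2\,\E\,\xi^{(j)}\!\otimes\xi^{(j)}\le2^{-j}I,\qquad\frac{L_j}{n_j}a_j^p\,\sup_i\E|\xi_i^{(j)}|^p\le2^{-j},\label{budget}\\
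n_j^{-m/2}L_j(L_j-1)\cdots(L_j-m+1)\,a_j^mM_j\ge2^{-3m}j.\label{lead}
\end{gather}

Let $\mathfrak X=\mathbb R^{\mathbb N}$, and let $e_i$ be the coordinate functions. Almost surely, only finitely many levels are active at time $t$. If $j$ is the highest of them, put $X_t=a_jy_t^j$. This happens with some probability $\pi_j\in(0,L_j/n_j]$. With probability $\pi_0\ge3/4$ no level is active, and then we put $X_t=\gamma_t$. Here the $\gamma_t$ are independent centered Gaussian elements of $\mathbb R^{\mathbb N}$, independent of the marks, with covariance matrix
\[
\pi_0^{-1}\Big(I-\E\vartheta^2\sum_{j\ge1}\pi_ja_j^2\,\E\,\xi^{(j)}\!\otimes\xi^{(j)}\Big).
\]
By \eqref{budget}, this matrix is nonnegative, and $\{e_i\}$ is a system for the law $F$ of $X_t$ that satisfies \eqref{mom}.

Given the marks, the $X_t$ are independent, and each of them either equals an atom of $F$ or has a law dominated by $F$. Hence \AC\ holds. For Theorem~2, the sequence is $(m-1)$-dependent. For Theorem~1, \eqref{beta} gives
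\[
\sum_kk^{2/(p-2)}\beta(k)\le2\sum_jL_j^2a_j^2/n_j<\infty .
\]

The probability that some level above $j$ is active during $[1,n_j]$ is at most $\sum_{i>j}(n_j+L_i)/n_i\le1/4$. So, with probability at least $3/16$, the event $\Omega_j$ occurs and no such level is active. On this event, fix everything except the factor $\vartheta$ of the single mark of level $j$. Then $L_j$ of the observations equal $a_j\vartheta\xi$, and the others do not depend on $\vartheta$.

Let $f_N$ be the sum of \eqref{series} over $\{1,\dots,N\}^m$. For large $N$, $U_{n_j}(f_N)$ is a polynomial in $\vartheta$ of degree $m$, and the modulus of its leading coefficient is the left side of \eqref{lead}. By \AC, $U_{n_j}(f_N)\to U_{n_j}(f)$ almost surely along a subsequence. As $\vartheta$ takes finitely many values, the formula for the $m$th difference passes to the limit. So \eqref{anti} gives
\[
\inf_c\Pb\big(|U_{n_j}(f)-c|\ge2^{-3m}c_mj\big)\ge\frac3{16(2m+1)}
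\]
for all $j$, and (c) fails. Theorems~1 and~2 are proved.
\end{proof}

In Theorem~3 the distribution $F$ is given, so we perturb densities instead of repeating values. We say that $\{X_t\}$ is {\it generated} by random centered functions $h_t$, $|h_t|\le1$, if, conditionally on these functions, the $X_t$ are independent with $F$-densities $1+h_t$. If $\{h_t\}$ is stationary and $\E h_t=0$, then $\{X_t\}$ is stationary, has marginal $F$ and satisfies \AC.

For $x\in L_2^0$, let $f_{x,r}$ be the canonical kernel of order $m-r$ obtained by integrating $r$ arguments of $f$ against $x\,dF$. Thus $f_{x,m}=P_f(x)$, and the $U$-statistic of a constant is that constant. The next lemma adapts the familiar shift of a degenerate statistic under contiguous alternatives (cf.~\cite{Gr}).

\begin{lemma}
Let $\{h_t\}$ be a stationary finitely dependent sequence in a finite-dimensional space of bounded centered functions, with $|h_t|\le1/2$ and $\E h_t=0$. Let it generate $\{X_t^0\}$, and write $U_n^0$ for the corresponding statistics. Then, with $C_h$ depending only on $m$ and the range of dependence,
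\begin{equation}\label{L2}
\|U_n^0(g)\|_2\le C_h\|g\|_2
\end{equation}
for all canonical kernels $g$ of order at most $m$.

Fix $R$. Let $b_1,\dots,b_n$ be nonrandom centered functions with $|b_t|\le Rn^{-1/2}$. Let $X_1,\dots,X_n$ be generated by $h_t+b_t$, and put $x=n^{-1/2}\sum_tb_t$. Then the L\'evy distance between the laws of $U_n(f)$ and
\[
\Pi_n(x)=\sum_{r=0}^m\binom mrU_n^0(f_{x,r})
\]
tends to zero as $n\to\infty$, uniformly in $b_1,\dots,b_n$.
\end{lemma}

\begin{proof}
Let $g$ have order $k$, and expand $\E U_n^0(g)^2$. A term vanishes if one of its $2k$ subscripts is farther than the range of dependence from all the others. There are $O(n^k)$ other terms, each of modulus at most $(3/2)^k\|g\|_2^2$. This proves \eqref{L2}.

Given $\{h_t\}$, the likelihood ratio of the perturbed sample to the original one has second moment
\[
\prod_{t\le n}\Big(1+\int\frac{b_t^2}{1+h_t}\,dF\Big)\le e^{2R^2}.
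\]
So convergence to zero in probability transfers from the original sample to the perturbed one, uniformly in $\{b_t\}$, and $\E|U_n(f)|\le e^{R^2}C_h\|f\|_2$. Also $\|f_{x,r}\|_2\le R^r\|f\|_2$. Hence both $U_n(f)$ and $\Pi_n(x)$ are bounded linear maps of $f$ into $L_1$, uniformly in $n$ and $\{b_t\}$. It therefore suffices to treat $f=B(\Phi,\dots,\Phi)$, where $\Phi$ is a finite vector of bounded orthonormal centered functions.

Given $\{h_t\}$, couple $X_t$ and $X_t^0$ maximally, independently over $t$. They differ with probability at most $Rn^{-1/2}$. So $\Phi(X_t)-\Phi(X_t^0)$ has conditional mean $\int\Phi b_t\,dF$ and conditional variance $O(n^{-1/2})$. In the notation of Lemma~1,
\[
Z_n=Z_n^0+y+o_{\Pb}(1),\qquad y=\int\Phi x\,dF .
\]
By Lemma~1 and the transfer above, $U_n(f)=W(Z_n^0+y)+o_{\Pb}(1)$.

By \eqref{wick} and the binomial formula, $W(z+y)=\sum_r\binom mrW_r(z)$, where $W_r$ is the polynomial that Lemma~1 associates with $f_{x,r}$. The kernels $f_{x,r}$ range over bounded subsets of fixed finite-dimensional spaces. So Lemma~1 gives $W_r(Z_n^0)=U_n^0(f_{x,r})+o_{\Pb}(1)$ uniformly; for kernels of order $0$ or $1$ this is an identity.
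\end{proof}

\begin{proof}[End of the proof of Theorem 3]
(c)$\Rightarrow$(a). Suppose that $\DT$ fails. Take bounded functions $\xi^{(j)}$ from Lemma~2 with $\delta=4^{-j}$ and $M=j2^{m(j+2)/2}$. Use the scheme of marks with $n_j=2^{j+2}L_j$, and let $\{X_t\}$ be generated by
\[
h_t=\sum_jh_t^j,\qquad h_t^j=L_j^{-1/2}y_t^j .
\]
We choose $L_j\ge n_{j-1}$ inductively. The first requirement is that
\begin{equation}\label{small}
|h_t^j|\le2^{-j-1}/n_{j-1}.
\end{equation}
Then $|h_t|\le1/2$. Moreover, deleting the levels above $j$ changes the law of $(X_1,\dots,X_{n_j})$ by at most $2^{-j}$ in total variation.

Delete those levels, and condition on $\Omega_j$ and on the position and value $\vartheta\xi$ of the mark. Apply Lemma~3 to the levels below $j$, with $b_t=h_t^j$. The number $R$ does not depend on $L_j$, and $x=2^{-(j+2)/2}\vartheta\xi$. The variable $\Pi_{n_j}(x)$ is a polynomial in $\vartheta$ whose leading coefficient has modulus $j$.

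We now take $L_j$ so large that the L\'evy distance in Lemma~3 is small, and average over the mark. By \eqref{anti}, after restoring the deleted levels,
\[
\inf_c\Pb\big(|U_{n_j}(f)-c|\ge c_mj-1\big)\ge\frac1{5(2m+1)}-2^{-j}.
\]
So $U_n(f)$ is not tight up to centering.

The sequence is $\beta$-mixing by \eqref{beta}. To check \eqref{MW}, note that for $t\ge1$
\[
\E\big(g(X_t)\mid\mathfrak M_{-\infty}^0\big)=\sum_j\E\big(\langle h_t^j,g\rangle\mid\mathfrak M_{-\infty}^0\big).
\]
The $j$th term vanishes for $t\ge L_j$, since $h_t^j$ then depends only on marks at positive times. By \eqref{c1}, its $L_2$ norm is always at most $2^{-j}L_j^{-1/2}\|g\|_2$. Since $\sum_nn^{-3/2}\min\{n,L\}\le CL^{1/2}$, the series \eqref{MW} is at most $C\|g\|_2$. Thus (c) fails.

\smallskip
(a)$\Leftrightarrow$(e). Let $m=2$, and let $A$ be the operator with kernel $f$, so that $P_f(h)=\langle Ah,h\rangle$. If (e) holds, take $T=|A|$. If (a) holds, sum the square of \eqref{dom} over the eigenfunctions.

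\smallskip
(d)$\Rightarrow$(e). Suppose that (e) fails. Replacing $f$ by $-f$ if necessary, we may assume that the positive eigenvalues have infinite sum. Approximate finitely many eigenfunctions by bounded functions and orthonormalize. This gives finite orthonormal families of bounded centered functions $g_{j1},\dots,g_{jd_j}$ with $\sum_kP_f(g_{jk})$ as large as we wish.

Let $\gamma_t^{jk}$ be independent standard normal variables. Let $\{X_t\}$ be generated by $h_t=\sum_jh_t^j$, where now
\[
h_t^j=2^{-j}n_j^{-1/2}\sum_{k\le d_j}g_{jk}\sin\zeta_t^{jk},\qquad\zeta_t^{jk}=n_j^{-1/2}\sum_{0\le i<n_j}\gamma_{t-i}^{jk}.
\]
At stage $j$ we choose first the functions $g_{jk}$, and then $n_j>n_{j-1}$ subject to \eqref{small}.

As before, delete the levels above $j$. Condition on level $j$ and apply Lemma~3 with $n=n_j$ and $b_t=h_t^j$. Then
\[
x=2^{-j}\sum_k\eta_kg_{jk},\qquad\eta_k=\frac1n\sum_{t=1}^n\sin\zeta_t^{jk}.
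\]
The $\eta_k$ are independent, identically distributed, symmetric and bounded by $1$. Standard jointly normal variables with correlation $r\ge0$ satisfy $\E\sin\zeta\sin\zeta'=e^{-1}\sinh r\ge r/e$. The correlation of $\zeta_s^{jk}$ and $\zeta_t^{jk}$ is $1-|s-t|/n$, and its average over $s,t\le n$ is at least $2/3$. So $\E\eta_k^2\ge1/5$, and
\[
\E P_f(x)\ge\frac{4^{-j}}5\sum_kP_f(g_{jk}),\qquad{\rm Var}\,P_f(x)\le2\|f\|_2^2,\qquad\E\|Ax\|_2^2\le\|f\|_2^2 .
\]
Here $\Pi_n(x)=U_n^0(f)+2U_n^0(Ax)+P_f(x)$, and $x$ is independent of $\{X_t^0\}$. By \eqref{L2},
\[
\|\Pi_n(x)-\E P_f(x)\|_2\le(3C_h+2)\|f\|_2,
\]
where $C_h$ depends only on the lower levels. Choose the $g_{jk}$ so that $\Pb(\Pi_n(x)>j+1)\ge0.9$ for all $n$, and then take $n_j$ large. This gives $\Pb(U_{n_j}(f)>j)\ge0.8-2^{-j}$, so $U_n(f)$ is not bounded in probability.

It remains to prove $\rho^*$-mixing. We show that
\begin{equation}\label{rho}
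\rho^*(l)\le2\sigma_l^2,\qquad\sigma_l=\sum_{j:\,n_j>l}2^{-j}.
\end{equation}
It suffices to consider bounded functions $G_1,G_2$ of the observations on finite sets $I_1,I_2$ at distance at least $l$. By \eqref{small}, it also suffices to treat finitely many levels and then pass to the limit. Assume that $\E G_1=\E G_2=0$.

Let $\gamma$ be the finite vector of those variables $\gamma_t^{jk}$ with $n_j>l$ that affect the times in $I_1\cup I_2$. Given $\gamma$, the variables $G_1$ and $G_2$ are independent. So $\E G_1G_2=\E\phi_1(\gamma)\phi_2(\gamma)$, where $\phi_i=\E(G_i\mid\gamma)$. The derivative of $\phi_i$ along a unit vector $a$ is
\[
\partial_a\phi_i=\E\Big(G_i\sum_{t\in I_i}\frac{\partial_ah_t(X_t)}{1+h_t(X_t)}\Bigm|\gamma\Big).
\]
Given all $h_t$, the summands are independent and centered, with variances at most $2\|\partial_ah_t\|_2^2$. By orthonormality and Young's convolution inequality,
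\[
\sum_t\|\partial_ah_t^j\|_2^2\le4^{-j}n_j^{-1}\sum_{t,k}(\partial_a\zeta_t^{jk})^2\le4^{-j}.
\]
So $\sum_t\|\partial_ah_t\|_2^2\le\sigma_l^2$, and the Cauchy--Schwarz inequality gives $|\nabla\phi_i|^2\le2\sigma_l^2\,\E(G_i^2\mid\gamma)$. By the Gaussian Poincar\'e inequality, $\E\phi_i^2\le2\sigma_l^2\,\E G_i^2$. This proves \eqref{rho}, so (d) fails. Theorem~3 is proved.
\end{proof}

\begin{proof}[Proof of Proposition 2]
(i) Put $\mu_i=\sum_{i_2,\dots,i_m}|f_{i,i_2,\dots,i_m}|$. The inequality between the arithmetic and geometric means gives $|P_f(x)|\le\sum\mu_i|x_i|^m$. H\"older's inequality extends this to $p>m$.

For the diagonal polynomial and $p\le m$,
\[
\Big|\sum\lambda_ix_i^m\Big|^{p/m}\le\sum|\lambda_i|^{p/m}|x_i|^p .
\]
Conversely, \eqref{dom} at the $i$th unit vector gives $|\lambda_i|^{p/m}\le2^p(T_{ii}^{p/2}+\mu_i)$, and the right side is summable.

(ii) Independently for each $k\le N$, choose $(x_{km+1},\dots,x_{km+m})$ uniformly among the sign vectors for which $\lambda_kx_{km+1}\cdots x_{km+m}=|\lambda_k|$. Set the other coordinates to zero. The vector $x$ is centered, and its covariance matrix is at most $mI$. Taking expectations in \eqref{dom}, we get
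\[
\Big(\sum_{k\le N}|\lambda_k|\Big)^{1/m}\le(m\,{\rm tr}\,T)^{1/2}+\Big(\sum\mu_i\Big)^{1/p}.
\]

(iii) We use the Kahane--Salem--Zygmund argument. Give independent random signs to the $m$-element subsets of $\{1,\dots,d\}$. They define a symmetric $m$-linear form whose coefficients vanish on the diagonals. At fixed Euclidean unit vectors, its value is a Rademacher sum of variance at most $m!$. By Hoeffding's inequality and a union bound over a $(2m)^{-1}$-net of the sphere, some choice of signs gives a form of norm at most $C\sqrt d$, with $C=C(m)$.

Place such forms $b^j$, with $d=d_j=2^j\ge2m$, on disjoint blocks of coordinates. Put
\[
f=\sum_jc_jb^j,\qquad c_j=j^{-m}d_j^{-(m+1)/2}.
\]
If $x^j$ is the part of $x$ in the $j$th block, then
\[
|P_f(x)|\le C\sum_j\Big(\frac{\|x^j\|_2^2}{j^2d_j}\Big)^{m/2}\le C\Big(\sum_j\frac{\|x^j\|_2^2}{j^2d_j}\Big)^{m/2}.
\]
The weights of the coordinates have sum $\sum j^{-2}<\infty$. This gives $\DT$ and, by H\"older's inequality, every $\Dmu$.

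The $j$th block has at least $(d_j/2)^m$ coefficients of modulus $c_j$. So the sum of $r$th powers diverges for $r<2m/(m+1)$.

Finally, suppose that the kernel equals $\sum_kg_{k1}\otimes\dots\otimes g_{km}$ with $\Lambda=\sum_k\prod_r\|g_{kr}\|_2<\infty$. Pairing it with $b^j$ gives $c_j(d_j/2)^m\le C\Lambda\sqrt{d_j}$. Then $j^{-m}d_j^{m/2-1}$ is bounded, which is false for $m\ge3$. Proposition~2 is proved.
\end{proof}

\end{document}
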